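\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\epsilon}

\title{The Optimal Markdown of a Sample:\\ Exact Guarantees against Prices That Sell\\ with Probability at Least $\delta$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller must post a price to one buyer after seeing $m$ independent samples from the buyer's valuation distribution, which can be arbitrary. Huang, Mansour, and Roughgarden proposed comparing the seller's expected revenue with $R^*_\delta$, the best revenue of a price that sells with probability at least $\delta$. They noted that one sample secures a $\delta/2$ fraction of this benchmark, and showed that $O(\delta^{-1}\eps^{-2}\log(\delta^{-1}\eps^{-1}))$ samples secure a $1-\eps$ fraction. We determine how far these two bounds can be improved.

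Our main result solves the single-sample problem exactly, for every $\delta\in(0,1]$. The best deterministic guarantee is $\frac{16}{27}\delta$, attained by posting $\frac89$ of the sample. The best randomized guarantee is $\rho\delta$, where
\[
\rho=e^{-6\sin^2\theta}\approx0.6563 \qquad\text{and}\qquad 2\theta+\sin2\theta=\pi/3 .
\]
Both the optimal strategy and the hard distribution are explicit. With $m$ samples, the best randomized guarantee is $\rho\,m\delta\pm O((m\delta)^2)$.

We then turn to large samples and to strategies that are told neither $\delta$ nor $\eps$. Their optimal sample complexity, as $\eps\to0$ and then $\delta\to0$, is $(1+o(1))\,\delta^{-1}\eps^{-2}\ln\delta^{-1}$. A strategy that is told $\delta$ needs no logarithmic factor.
\end{abstract}

\section{Introduction}

Consider a seller who has one good and makes a single offer to a single buyer. The buyer's valuation is drawn from a distribution $D$, so a price $p$ sells with probability $q(p)=\Pr_{v\sim D}[v\ge p]$ and earns $p\,q(p)$ on average. A seller who knows $D$ posts a \emph{monopoly price}, which maximizes this quantity. In the sample-based model \cite{DRY15,CR14,HMR18}, the seller sees only $m$ independent draws from $D$.

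Most results for small $m$ assume that $D$ is regular or has a monotone hazard rate (MHR). These assumptions exclude natural examples, such as a market with two well-separated kinds of customer. They cannot simply be dropped, since almost all of the revenue might then come from buyers too rare to appear in the data.

Huang, Mansour, and Roughgarden \cite{HMR18} suggested leaving $D$ unrestricted and changing the benchmark to
\[
R^*_\delta=\sup\{p\,q(p): q(p)\ge\delta\}.
\]
This is the optimal revenue whenever a monopoly price sells with probability at least $\delta$. In general it is the best that a fixed price can do subject to a market share constraint \cite{BDHN19}. Two positive results for this benchmark appear in \cite[Section 3.3]{HMR18}. A remark there states that one sample yields $\frac\delta2R^*_\delta$, and a theorem shows that $O(\delta^{-1}\eps^{-2}\log(\delta^{-1}\eps^{-1}))$ samples yield $(1-\eps)R^*_\delta$. The theorem is accompanied by a lower bound of $\Omega(\delta^{-1}\eps^{-2})$. We ask what should replace the constant $\frac12$ in the first result, and whether the logarithm in the second is needed.

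\subsection{Our Results}

Let $\Rev(A,D)$ be the expected revenue of a pricing strategy $A$ when the samples and the buyer's valuation are drawn independently from $D$. The \emph{guarantee} of $A$ is
\[
\Gamma_A(\delta)=\inf_D\frac{\Rev(A,D)}{R^*_\delta(D)},
\]
where $D$ ranges over all distributions on $[0,\infty)$ with $R^*_\delta(D)>0$.

We begin with one sample; see Table~\ref{tab:few}. Posting $\frac89$ of the sample has guarantee $\frac{16}{27}\delta$, and no deterministic strategy does better, even if it is nonlinear or discontinuous. Randomization strictly helps. Let $\theta\approx0.2681$ be the root of $2\theta+\sin2\theta=\pi/3$, and let
\[
\rho=e^{-6\sin^2\theta}\approx0.6563 .
\]
The optimal randomized guarantee is exactly $\rho\delta$. It is attained by multiplying the sample by a random factor with an explicit density on $[\rho,1]$. Among strategies that multiply the sample by an independent random factor, this is the only optimal one (Theorem~\ref{thm:unique}). Neither of our two strategies uses $\delta$, while the negative results allow the strategy to depend on $\delta$.

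The constant $\rho$ also governs larger samples, as long as $m$ is small compared with $1/\delta$. The best randomized guarantee for a given $\delta$ is $\rho\,m\delta\pm O((m\delta)^2)$, with a universal constant in the error term.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
 & Optimal Guarantee & Positive Result & Negative Result\\
\hline
One sample, deterministic & $\frac{16}{27}\delta\approx0.5926\,\delta$ & Thm.~\ref{thm:detpos} & Thm.~\ref{thm:detneg}\\
One sample, randomized & $\rho\delta\approx0.6563\,\delta$ & Thm.~\ref{thm:randpos} & Thm.~\ref{thm:randneg}\\
$m$ samples, randomized & $\rho\,m\delta\pm O((m\delta)^2)$ & Thm.~\ref{thm:sparse} & Thm.~\ref{thm:randneg}\\
\hline
\end{tabular}
\caption{Optimal fraction of $R^*_\delta$. The earlier guarantee for one sample is $\delta/2$ \cite{HMR18}.}
\label{tab:few}
\end{table}

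With many samples, knowledge of $\delta$ starts to matter. Call a sequence of strategies, one for each sample size, \emph{parameter-free} if it is fixed before $\delta$ and $\eps$ are chosen. We construct a deterministic parameter-free sequence that reaches guarantee $1-\eps$ with
\[
(1+o(1))\,\frac{\ln(1/\delta)}{\delta\,\eps^2}
\]
samples as $\eps,\delta\to0$ (Theorem~\ref{thm:manypos}). In the limit $\eps\to0$ followed by $\delta\to0$, no parameter-free sequence has a smaller leading constant, even with randomization (Theorem~\ref{thm:manyneg}). A seller who is given $\delta$ needs only $O(\delta^{-1}\eps^{-2})$ samples. So the $\log\eps^{-1}$ term in the bound of \cite{HMR18} can always be removed, whereas the $\log\delta^{-1}$ term is forced on a seller who is not given the parameters.

The hard instances behind these bounds have a monopoly price that sells with probability at least $\delta$. Hence the same guarantees are optimal if we keep the true optimal revenue as the benchmark and restrict attention to distributions with this property.

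\subsection{A Few Technical Highlights}

First, the single-sample positive results come from a sum-of-squares argument. Fix a price $p$, and suppose that the sample and the buyer's valuation are both at least $p$. Posting the sample then earns at least $p/2$ by symmetry, which explains the guarantee $\delta/2$. An argument that treats each unordered pair of values separately cannot improve on $\frac12$; this is the lower bound of $2$ for two-bidder competitive auctions \cite{GHKSW06}. We use independence instead. Revenue is a quadratic form in the distribution, and for a random markdown its kernel, suitably normalized, depends only on the difference of the log-values. We choose the markdown so that this kernel is the autocorrelation of a function on the half-line. Revenue is then the integral of a square, and the Cauchy--Schwarz inequality gives the sharp bound.

Second, the equality case of that inequality tells us where to find the hard distribution. Its log-value is a sum of geometrically many independent steps, whose density is a damped sine wave. Against it, every multiplier in $[\rho,1]$ earns exactly a $\rho$ fraction of the optimum, and every other multiplier earns less. We found this pair by the spectral factorization method of prediction theory (see \cite{DM76}). The proofs verify the answer directly and do not use that theory.

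Third, the logarithm in the large-sample regime comes from an asymmetry between two errors. A seller who does well in a market where the optimal price always sells can afford to be misled by rare high samples only with probability $O(\sqrt\delta)$. Such a seller must ignore evidence weaker than about $\sqrt{\ln(1/\delta)}$ standard deviations, even when the high price really is better.

\subsection{Further Related Work}

The closest work is \cite{HMR18}. Besides the bounds above, it shows that a fixed markdown beats $\frac12$ for MHR distributions. The recursion $x\mapsto1-c/(4x)$ from that analysis reappears, with varying $c$, in our deterministic negative result.\footnote{The number $0.656$ also occurs in that analysis. There it is a bound for the fixed multiplier $0.85$, derived from concavity of the revenue curve, and it is a different quantity from $\rho$. Our section references are to the arXiv version of \cite{HMR18}.} That paper also asks for the best randomized strategy with one sample. We answer this question for general distributions and the benchmark $R^*_\delta$. We do not answer it for regular or MHR distributions, which are the focus of the single-sample sections of \cite{HMR18}. We know of no earlier improvement on $\delta/2$.

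For regular distributions, posting the sample earns half of the optimum \cite{DRY15}, and Fu et al.\ \cite{FILS15} showed that randomization does strictly better. Allouah, Bahamou, and Besbes \cite{ABB22} located the optimal single-sample ratios to within about $0.01$, near $0.50$ for regular and $0.64$ for MHR distributions. They also reduce general strategies to scale-invariant ones, and our averaging over scales is an instance of that standard idea. Exact solutions are known for some neighboring problems with shape restrictions. Examples are scale-invariant auctions for two regular bidders \cite{HJL20} and sample-based pricing against a personalized-pricing benchmark for MHR distributions \cite{KLN26}.

For large samples, Jin et al.\ \cite{JTWZ26} removed the logarithmic factors for regular and MHR distributions, using a multiplicative form of the Dvoretzky--Kiefer--Wolfowitz inequality. Their inequality also handles $R^*_\delta$ when $\delta$ is known, so we claim no novelty for that case. Guo, Huang, and Zhang \cite{GHZ19} used pessimistic estimates of sale probabilities to obtain one algorithm that is near-optimal for several distribution classes at once. Our parameter-free strategy is of the same kind, with the amount of pessimism tuned to give the optimal leading constant. Combining maximal inequalities over a grid of scales goes back to Darling and Robbins \cite{DR67}. Our large-sample lower bound follows the pattern of the adaptation lower bounds of Lepski \cite{L90} and Brown and Low \cite{BL96}.

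\section{Preliminaries}\label{sec:prelim}

Distributions are supported on $[0,\infty)$ and may have atoms. A buyer accepts a price equal to her valuation. An \emph{$m$-sample strategy} maps $m$ samples measurably to a distribution over prices in $[0,\infty)$. Its \emph{loss} is $\eps_A(\delta)=1-\Gamma_A(\delta)\in[0,1]$. We write $\D_\delta$ for the set of distributions with positive optimal revenue and a monopoly price that sells with probability at least $\delta$. On $\D_\delta$, the benchmark $R^*_\delta$ equals the optimal revenue.

The single-sample results use the following constants. Let $\theta\in(0,\pi/6)$ be the unique root of $2\theta+\sin2\theta=\pi/3$, and set
\[
a=4\sin^2\theta,\qquad T=6\sin^2\theta,\qquad \omega=\tfrac12\cot\theta,\qquad \rho=e^{-T},\qquad \sigma=\sqrt{a\rho}.
\]
Numerically, $a\approx0.281$, $T\approx0.421$, $\omega\approx1.820$, and $\sigma\approx0.429$. The proofs use only the exact definitions. These give $a,\sigma\in(0,1)$ and
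\begin{equation}\label{eq:angle}
2\omega T=3\sin2\theta=\pi-6\theta .
\end{equation}
For $s\in[0,T]$, define
\[
j(s)=\frac{\cos(\omega s+3\theta)}{\cos\theta},\qquad
k(s)=e^{-s/2}\,\frac{\sin(\omega s+2\theta)}{\sin2\theta},
\]
and let both functions be zero for $s>T$. The seller's strategy is built from $j$, and the hard distribution from $k$. We abbreviate
\[
J(s)=e^{s/2}j(s),\qquad K(s)=e^{-s}J(s)+a\,k(s).
\]
The next lemma collects everything we need about these functions. Its proof is a short calculation, given in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:calc}
On $[0,T]$, the function $j$ is nonnegative and decreasing, $k$ is positive, and the following hold.
\begin{enumerate}
\item[(i)] $J'=-e^sk$, \quad $ak'=e^{-s}J$, \quad and \quad $K'=-k$.
\item[(ii)] $J(0)=1-a$, \quad $J(T)=0$, \quad $k(0)=K(0)=1$, \quad and \quad $ak(T)=K(T)=\sigma$.
\item[(iii)] $\int_s^TJ=\sigma/\rho-ae^sk(s)-aJ(s)$ \quad and \quad $\int_0^sK=ak(s)-aK(s)$.
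\item[(iv)] $\int_0^Tk=1-\sigma$, \quad $\int_0^Te^sk=1-a$, \quad $\int_0^Te^{-s/2}j=\sigma-a$, \quad and \quad $\int_0^Tj^2=a^2$.
\end{enumerate}
\end{lemma}

\section{Single Sample Regime: Optimal Markdowns}\label{sec:pos}

A \emph{markdown strategy} draws $t\ge0$ independently of the sample $v$ and posts $e^{-t}v$. This section proves the following two theorems.

\begin{theorem}\label{thm:detpos}
For every distribution and every price $p$, posting $\frac89$ of one sample earns at least $\frac{16}{27}\,p\,q(p)^2$ in expectation. In particular, its guarantee is at least $\frac{16}{27}\delta$ for every $\delta\in(0,1]$.
\end{theorem}

\begin{theorem}\label{thm:randpos}
There is a markdown strategy, with multiplier in $[\rho,1]$, that earns at least $\rho\,p\,q(p)^2$ in expectation for every distribution and every price $p$. In particular, its guarantee is at least $\rho\delta$ for every $\delta\in(0,1]$.
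\end{theorem}

\subsection{Framework: Revenue as the Integral of a Square}

Given a markdown strategy, define
\begin{equation}\label{eq:kernel}
M(s)=\E\big[e^{-t}\,\one[t\ge s]\big],\qquad
\kappa(s)=\tfrac12\Big(e^{|s|/2}M(|s|)+e^{-|s|/2}M(0)\Big).
\end{equation}
Let $x\ge y$. If the sample is $e^x$ and the valuation is $e^y$, the expected revenue is $e^xM(x-y)$. With the roles exchanged it is $e^yM(0)$. The average of the two is $e^{(x+y)/2}\kappa(x-y)$. So if $Y$ and $Y'$ are i.i.d., the revenue on the distribution of $e^Y$ is
\begin{equation}\label{eq:quad}
\E\big[e^{(Y+Y')/2}\,\kappa(Y-Y')\big].
\end{equation}

\begin{lemma}\label{lem:square}
Let $c>0$ and let $g:[0,\infty)\to[0,\infty)$ be measurable. Suppose that
\[
\kappa(s)\ge c\int_0^\infty g(u)\,g(u+s)\,du\qquad\text{for all }s\ge0 .
\]
Then, for every distribution and every price $p$, the strategy earns at least
\[
c\left(\int_0^\infty e^{-u/2}g(u)\,du\right)^2 p\,q(p)^2 .
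\]
\end{lemma}

\begin{proof}
We may assume that $p\,q(p)>0$, and by scaling that $p=1$. With probability $q(p)^2$, the sample and the valuation are both at least $1$. Conditioned on this event, they have the form $e^Y$ and $e^{Y'}$ with $Y,Y'\ge0$ i.i.d.

Extend $g$ by zero to negative arguments and let $\Psi(z)=\E[e^{Y/2}g(z-Y)]$. For $x,y\ge0$, the hypothesis says that $\kappa(x-y)\ge c\int_0^\infty g(z-x)g(z-y)\,dz$. By \eqref{eq:quad}, independence, and Tonelli's theorem, the conditional revenue is at least $c\int_0^\infty\Psi^2$. Since $\int_0^\infty e^{-z}dz=1$, the Cauchy--Schwarz inequality gives
\[
\int_0^\infty\Psi^2\ \ge\ \left(\int_0^\infty e^{-z/2}\Psi(z)\,dz\right)^2=\left(\int_0^\infty e^{-u/2}g(u)\,du\right)^2 .
\]
The last step substitutes $u=z-Y$ and uses $Y\ge0$.
\end{proof}

\subsection{The Deterministic Markdown}

\begin{proof}[Proof of Theorem~\ref{thm:detpos}]
Let $\tau=\ln\frac98$. For the constant markdown $t=\tau$, we have $\kappa(s)\ge\frac89e^{-s/2}$ when $0\le s\le\tau$, and $\kappa(s)=\frac49e^{-s/2}$ when $s>\tau$.

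Let $g(u)=e^{-u/2}$ for $u<\tau$ and $g(u)=\frac14e^{-u/2}$ for $u\ge\tau$. Then
\[
\int_0^\infty e^{-u/2}g=\tfrac19+\tfrac14\cdot\tfrac89=\tfrac13,\qquad
\int_0^\infty g^2=\tfrac19+\tfrac1{16}\cdot\tfrac89=\tfrac16 .
\]
Because $g(u+s)\le e^{-s/2}g(u)$, the integral $\int_0^\infty g(u)g(u+s)\,du$ is at most $\frac16e^{-s/2}$ for all $s\ge0$. For $s>\tau$ it equals $\frac1{12}e^{-s/2}$. So Lemma~\ref{lem:square} applies with $c=\frac{16}3$ and gives the constant $\frac{16}3\cdot\frac19=\frac{16}{27}$.
\end{proof}

\subsection{The Randomized Markdown}

The kernel inequality in the last proof is strict for $0<s\le\tau$. Randomization lets us remove this slack. For $u,s\ge0$, let
\begin{equation}\label{eq:strategy}
g(u)=ae^{-u/2}+j(u),\qquad
M(s)=\frac2a\,e^{-s/2}\int_0^\infty g(u)\,j(u+s)\,du .
\end{equation}
Our strategy draws $t\in[0,T]$ with density
\[
\mu(t)=-e^tM'(t).
\]

\begin{lemma}\label{lem:density}
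The function $\mu$ is a probability density on $[0,T]$. For this markdown, the definitions of $M$ in \eqref{eq:kernel} and \eqref{eq:strategy} agree, and $M(0)=2\sigma$.
\end{lemma}

\begin{proof}
On $[0,\infty)$, the function $j$ is nonnegative, nonincreasing, and Lipschitz, and it vanishes from $T$ on. As $g$ is nonnegative and integrable, the function $M$ of \eqref{eq:strategy} has the same four properties. Hence $\mu\ge0$ and $\int_s^Te^{-t}\mu(t)\,dt=M(s)$. By Lemma~\ref{lem:calc}(iv),
\[
M(0)=\tfrac2a\big(a(\sigma-a)+a^2\big)=2\sigma .
\]

It remains to compute the total mass. We integrate by parts, exchange the order of integration, and use $e^{-u/2}g(u)=e^{-u}(a+J(u))$:
\[
\int_0^T\mu=M(0)+\int_0^Te^tM(t)\,dt
=2\sigma+\frac2a\int_0^Te^{-u}\big(a+J(u)\big)\left(\int_u^TJ\right)du .
\]
By parts (i) and (iii) of Lemma~\ref{lem:calc}, the inner integral is $\sigma/\rho-a(J(u)-J'(u))$. By part (iv), $\int_0^Te^{-u}(a+J)\,du=\sigma-a\rho$. Moreover,
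\[
e^{-u}(a+J)(J-J')=\tfrac12j^2-\frac{d}{du}\Big[e^{-u}\big(aJ+\tfrac12J^2\big)\Big],
\]
and the integral of this over $[0,T]$ is $\frac12a^2+a(1-a)+\frac12(1-a)^2=\frac12$. Since $\sigma^2=a\rho$, we conclude that
\[
\int_0^T\mu=2\sigma+\frac2a\left(\frac\sigma\rho(\sigma-a\rho)-\frac a2\right)=1 .\qedhere
\]
\end{proof}

In particular, the average multiplier is $2\sigma\approx0.859$.

\begin{proof}[Proof of Theorem~\ref{thm:randpos}]
The multiplier lies in $[e^{-T},1]=[\rho,1]$. By Lemma~\ref{lem:calc}(iv), $\int_0^\infty e^{-u/2}g=a+(\sigma-a)=\sigma$. Splitting $g(u+s)$ into its two terms, we get for $s\ge0$ that
\[
\int_0^\infty g(u)g(u+s)\,du=a\sigma e^{-s/2}+\frac a2e^{s/2}M(s)=a\,\kappa(s),
\]
where the last equality uses $M(0)=2\sigma$. Lemma~\ref{lem:square} with $c=1/a$ gives the constant $\sigma^2/a=\rho$.
\end{proof}

\section{Single Sample Negative Results}\label{sec:neg}

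We now show that both markdowns are optimal. The strategies in this section are arbitrary and may depend on $\delta$.

\subsection{Randomized Strategies}

The argument works for any number of samples, so we state it in that generality. For $m=1$ it matches Theorem~\ref{thm:randpos}.

\begin{theorem}\label{thm:randneg}
For every $\delta\in(0,1]$, every $m\ge1$, and every randomized $m$-sample strategy $A$,
\[
\Gamma_A(\delta)\ \le\ \inf_{D\in\D_\delta}\frac{\Rev(A,D)}{R^*_\delta(D)}\ \le\ \rho\,m\delta+\binom m2\delta^2 .
\]
\end{theorem}

\paragraph{The Hard Distribution.}
Let $X$ be a sum of independent steps, each with density $k/(1-\sigma)$ on $[0,T]$. The number of steps is independent of their sizes, and equals $n\ge0$ with probability $\sigma(1-\sigma)^n$. Conditioning on the first step, if there is one, gives
\begin{equation}\label{eq:renewal}
\E[f(X)]=\sigma f(0)+\int_0^Tk(u)\,\E[f(X+u)]\,du
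\end{equation}
for every nonnegative measurable $f$. For a buyer with valuation $e^X$, define
\[
r(z)=e^z\,\Pr[X\ge z],\qquad \Pi(t)=\E[r(X-t)] .
\]
Thus $r(z)$ is the revenue of the price $e^z$, and $\Pi(t)$ is the revenue of posting $e^{-t}$ times a sample. Negative values of $t$ are markups. To cover the price $0$, we put $r(-\infty)=\Pi(\infty)=0$.

\begin{lemma}\label{lem:monopoly}
For every $z$, we have $r(z)\le r(0)=1$.
\end{lemma}

\begin{proof}
By Markov's inequality and Lemma~\ref{lem:calc}(iv), $r\le\E[e^X]=\sigma\sum_{n\ge0}(1-a)^n<\infty$. For $z\le0$ we have $r(z)=e^z\le1$. For $z>0$, equation \eqref{eq:renewal} gives
\begin{equation}\label{eq:r}
r(z)=\int_0^Te^uk(u)\,r(z-u)\,du\le(1-a)\sup r .
\end{equation}
Hence $\sup r\le\max\{1,(1-a)\sup r\}$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:equalize}
We have $\Pi(t)=\rho$ for $t\in[0,T]$, and $\Pi(t)<\rho$ for all other $t$.
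\end{lemma}

\begin{proof}
For $t\ge0$, apply \eqref{eq:renewal} to $f(x)=r(x-t)$. For $t<0$, apply the equality in \eqref{eq:r} at the positive point $z=X-t$ and take expectations. This yields
\begin{align}
\Pi(t)&=\sigma e^{-t}+\int_0^Tk(u)\,\Pi(t-u)\,du &&(t\ge0),\label{eq:plus}\\
\Pi(t)&=\int_0^Te^uk(u)\,\Pi(t+u)\,du &&(t<0).\label{eq:minus}
\end{align}
When $t\in[-T,T]$, the right-hand sides involve only values of $\Pi$ on $[-T,T]$. Since $\int_0^Tk\le\int_0^Te^uk=1-a<1$, they define a contraction in the supremum norm. So the equations have at most one bounded measurable solution on $[-T,T]$. We claim that it is
\[
\Pi_0(t)=\rho\quad(0\le t\le T),\qquad \Pi_0(-s)=\rho\,e^s(1-a-s)\quad(0<s\le T).
\]

To check \eqref{eq:plus}, let $t\in[0,T]$. Integration by parts and Lemma~\ref{lem:calc} give
\[
\int_t^Te^uk(u)(1-a-u+t)\,du=(1-a)J(t)-\int_t^TJ=e^tK(t)-\frac\sigma\rho .
\]
We split the integral in \eqref{eq:plus} at $u=t$ and use $\int_0^tk=1-K(t)$. For $\Pi_0$, the right-hand side becomes
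\[
\sigma e^{-t}+\rho\big(1-K(t)\big)+\rho e^{-t}\Big(e^tK(t)-\frac\sigma\rho\Big)=\rho .
\]

To check \eqref{eq:minus}, let $t=-s$ with $s\in(0,T]$. In the same way,
\[
\int_0^sk(u)(1-a-s+u)\,du=(1-a)\big(1-K(s)\big)-s+\int_0^sK=1-a-s-e^{-s}J(s).
\]
We split the integral in \eqref{eq:minus} at $u=s$ and use $\int_s^Te^uk=J(s)$. For $\Pi_0$, the right-hand side becomes
\[
\rho e^s\big(1-a-s-e^{-s}J(s)\big)+\rho J(s)=\Pi_0(-s).
\]
Since $0\le\Pi\le1$ by Lemma~\ref{lem:monopoly}, we conclude that $\Pi=\Pi_0$ on $[-T,T]$.

Finally, let $S=\sup_t\Pi(t)$. Equation \eqref{eq:minus} gives $\Pi(t)\le(1-a)S$ for $t<0$. Equation \eqref{eq:plus} and $e^{-T}=\rho$ give $\Pi(t)<\sigma\rho+(1-\sigma)S$ for $t>T$. Therefore
\[
\rho\le S\le\max\{\rho,\ (1-a)S,\ \sigma\rho+(1-\sigma)S\},
\]
which forces $S=\rho$. The same two bounds now show that $\Pi<\rho$ outside $[0,T]$.
\end{proof}

\paragraph{From Multipliers to Arbitrary Strategies.}
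It remains to hide the scale of the distribution from the seller.

\begin{proof}[Proof of Theorem~\ref{thm:randneg}]
Let $D_\ell$ be the distribution of a valuation that equals $e^{\ell+X}$ with probability $\delta$ and $0$ otherwise. By Lemma~\ref{lem:monopoly}, $D_\ell\in\D_\delta$, and a price $p$ earns the fraction $r(\ln p-\ell)\le1$ of the optimal revenue $\delta e^\ell$. Draw $\ell$ uniformly from $[L,2L]$. We bound the expected fraction earned by $A$ conditioned on which samples are nonzero. This pattern is independent of $\ell$.

If all samples are zero, the distribution of the price $p$ depends on neither $\ell$ nor $L$. The expected fraction is at most $\E[\min\{1,pe^{-L}\}]$, which tends to $0$ as $L\to\infty$.

Suppose that the sample in one given position is nonzero and all others are zero. When this sample equals $e^y$, write the posted price as $e^{y-t}$, and let $\mu_y$ be the distribution of $t$. After the substitution $y=\ell+X$, the expected fraction is
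\[
\frac1L\,\E\left[\int_{L+X}^{2L+X}\!\!\int r(X-t)\,\mu_y(dt)\,dy\right]
\le\frac1L\int_L^{2L}\!\!\int\Pi(t)\,\mu_y(dt)\,dy+\frac{\E[X]}L
\le\rho+\frac{\E[X]}L .
\]
The first inequality uses $0\le r\le1$, and the second uses Lemma~\ref{lem:equalize}.

Exactly one sample is nonzero with probability at most $m\delta$. Two or more are nonzero with probability at most $\binom m2\delta^2$, and then we bound the fraction by $1$. As $\E[X]$ is finite, letting $L\to\infty$ completes the proof.
\end{proof}

The same distribution also determines the optimal multiplier. We prove the following in Appendix~\ref{app:neg}.

\begin{theorem}\label{thm:unique}
Suppose that a single-sample strategy posts $e^{-t}v$, where $t\in(-\infty,\infty]$ is independent of the sample $v$. If its guarantee is at least $\rho\delta$ for some $\delta\in(0,1]$, then $t$ has the density $\mu$ of Section~\ref{sec:pos}.
\end{theorem}

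\subsection{Deterministic Strategies}

Averaging over scales would turn a nonlinear deterministic strategy into a randomized one, so we need a different argument. We build the hard distribution from the top down, placing each new value just below the lowest price that the strategy has posted so far.

\begin{theorem}\label{thm:detneg}
For every $\delta\in(0,1]$, no deterministic single-sample strategy has guarantee larger than $\frac{16}{27}\delta$, even on finitely supported distributions in $\D_\delta$.
\end{theorem}

\begin{proof}
Suppose that the pricing function $p(\cdot)$ has guarantee $\gamma_0\delta$ on these distributions, with $\gamma_0>\frac{16}{27}$. Choose $\gamma<\gamma_0$ and $\lambda\in(0,1)$ with $\lambda\gamma>\frac{16}{27}$. Write $\Rev(G)$ for the revenue of $p(\cdot)$ on $G$.

Call a finitely supported $G$ \emph{anchored at $v>0$} if $v$ is both its smallest value and a monopoly price. Mixing $G$ with mass $1-\delta$ at zero gives a member of $\D_\delta$ with optimal revenue $\delta v$. On that mixture the strategy earns at most $\delta^2\Rev(G)+p(0)$, so $\Rev(G)\ge\gamma_0v-p(0)/\delta^2$. Hence there is a $v_*>0$ such that
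\begin{equation}\label{eq:anchored}
\Rev(G)\ge\gamma v\qquad\text{whenever $G$ is anchored at some $v\ge v_*$.}
\end{equation}
Applied to point masses, this shows that $\gamma v\le p(v)\le v$ for all $v\ge v_*$.

Fix a large $n$. Let $v_0=2^nv_*$, and recursively let $p_i=p(v_i)$ and $v_{i+1}=\lambda p_i$. For $i<n$ we have $v_i/2\le v_{i+1}<p_i\le v_i$, so $v_0>\dots>v_n\ge v_*$.

We construct distributions $G_i$ on $\{v_0,\dots,v_i\}$, anchored at $v_i$, starting with the point mass $G_0$. Let $G_{i+1}$ draw from $G_i$ with probability
\[
x_i=\frac{p_{i+1}}{2\,\Rev(G_i)},
\]
and let it equal $v_{i+1}$ otherwise. By \eqref{eq:anchored} and $\gamma>\frac12$, we have $x_iv_i\le p_{i+1}\le v_{i+1}$. It follows that $x_i<1$. It also follows that $G_{i+1}$ is anchored at $v_{i+1}$, because any higher price earns at most $x_iv_i$.

Under $G_{i+1}$, every buyer accepts $p_{i+1}$, while a buyer with valuation $v_{i+1}$ rejects each of $p_0,\dots,p_i$. Hence
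\[
\Rev(G_{i+1})=x_i^2\,\Rev(G_i)+(1-x_i)\,p_{i+1}=\Big(1-\frac{x_i}2\Big)p_{i+1}.
\]
Put $W_i=\Rev(G_i)/p_i$. Then $W_0=1$ and $W_{i+1}=1-x_i/2\in(\frac12,1)$. The definition of $x_i$ gives $p_{i+1}=2x_iW_ip_i=4(1-W_{i+1})W_i\,v_{i+1}/\lambda$. By \eqref{eq:anchored} and the inequality $w^2(1-w)\le\frac4{27}$ on $[0,1]$,
\[
\lambda\gamma\le\frac{\lambda\,W_{i+1}\,p_{i+1}}{v_{i+1}}=4W_iW_{i+1}(1-W_{i+1})\le\frac{16}{27}\cdot\frac{W_i}{W_{i+1}} .
\]
So $W_n\le\big(\frac{16}{27\lambda\gamma}\big)^n$, which contradicts $W_n>\frac12$ when $n$ is large.
\end{proof}

\section{Asymptotic Upper Bounds}\label{sec:many}

We now turn to many samples. The main result of this section is a strategy that serves every $\delta$ at once.

\begin{theorem}\label{thm:manypos}
There are a universal constant $c$ and, for each $m$, a deterministic $m$-sample strategy $A_m$ with the following property. For every $\delta\in(0,1]$, with $\Lambda=\ln(e/\delta)$,
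\[
\eps_{A_m}(\delta)\le\Big(1+\frac c{\sqrt\Lambda}\Big)\sqrt{\frac\Lambda{m\delta}}+\frac{c\,\Lambda}{m\delta}.
\]
\end{theorem}

\subsection{The Cautious Reserve}

The empirical reserve estimates the sale probability of the $l$-th largest sample by $l/m$. We replace this with a smaller estimate $b_l$.

\begin{definition}
A \emph{schedule} is a finite or countable list of pairs $(n_i,w_i)$, where $n_i$ is a positive integer and $w_i\in(0,1]$. For $0\le l\le m$, let
\[
b_l=\sup_{i:\,n_i<l}\left(w_i\binom{l-1}{n_i}\Big/\binom m{n_i}\right)^{1/n_i},
\]
with $b_l=0$ if there is no such $i$. Given samples $v_1\ge\dots\ge v_m$, the \emph{cautious reserve} posts the first $v_l$ that maximizes $b_lv_l$.
\end{definition}

\begin{lemma}\label{lem:cautious}
Let $(n,w)$ be any pair in the schedule, and let $h\ge1$. For every distribution and every price $p$ with $m\,q(p)\ge h$, the cautious reserve has expected revenue at least
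\[
p\,q(p)\left(1-\frac{\ln(1/w)}n-\frac n{2h}-\frac{n^2}{h^2}-\frac3{\sqrt h}-\sum_i\frac{w_i}{n_i}\right).
\]
\end{lemma}

\begin{proof}
Write $q=q(p)$. The bound is increasing in $h$, so we may take $h=mq$. We generate the samples from sorted independent uniform variables $U_1<\dots<U_m$ on $(0,1)$ by setting $v_l=\max\{x:q(x)\ge U_l\}$. In particular, $q(v_l)\ge U_l$.

Let $Z=\min\{1,\min_{l:\,b_l>0}U_l/b_l\}$, and let $N$ be the number of samples that are at least $p$. The posted price $v_l$ earns at least $v_lU_l\ge Zb_lv_l\ge Zb_Np$, and hence at least
\[
pq\,\big(1-(1-Z)-(1-b_N/q)^+\big).
\]
We bound the expectations of the two error terms.

Put $U_{m+1}=1$. It is standard that the ratios $U_l/U_{l+1}$ are independent, with distribution functions $x^l$ on $[0,1]$. Thus $\E[(U_l/U_{l+1})^{-n_i}]=l/(l-n_i)$ for $l>n_i$. For each pair with $n_i<m$, the sequence
\[
U_l^{-n_i}\binom{l-1}{n_i}\Big/\binom m{n_i},\qquad l=m+1,\,m,\,\dots,\,n_i+1,
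\]
is therefore a nonnegative martingale that starts at $1$. If $Z<z\le1$, then for some $i$ this martingale exceeds $1/(w_iz^{n_i})$. Doob's maximal inequality gives $\Pr[Z<z]\le\sum_iw_iz^{n_i}$. Integrating over $z\in(0,1)$, we get $\E[1-Z]\le\sum_iw_i/n_i$.

For the second term, let $\xi=(1-(N-1)/h)^+$ and $\eta=n/h$. We claim that
\begin{equation}\label{eq:bN}
1-\frac{b_N}q\le\frac{\ln(1/w)}n+2\xi+\frac\eta2+\eta^2 .
\end{equation}
If $\xi\ge\frac12$ or $\eta\ge1-\xi$, then $2\xi+\eta^2\ge1$ and the claim is trivial. Otherwise $N>n$. Pairing the factors of $(N-1)(N-2)\cdots(N-n)$ from the two ends shows that this product is at least $((N-1)(N-n))^{n/2}$. Hence
\[
\frac{b_N}q\ge w^{1/n}\,\frac{\sqrt{(N-1)(N-n)}}h\ge w^{1/n}\sqrt{(1-\xi)(1-\xi-\eta)} .
\]
We apply $\sqrt{1-x}\ge1-x/2-x^2/2$, valid on $[0,1]$, with $x=\eta/(1-\xi)$. As $\xi<\frac12$, the last square root is at least $1-\xi-\eta/2-\eta^2$. It is also at most $1$, and $1-w^{1/n}\le\ln(1/w)/n$. This proves \eqref{eq:bN}.

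Finally, $N$ is binomial with mean $h$, so $2\,\E[\xi]\le\E|N-h|/h+2/h\le3/\sqrt h$.
\end{proof}

If $\delta$ is known and $m\delta\ge1$, the schedule with the single pair $(\lceil\sqrt{m\delta}\,\rceil,1)$ has loss at most $9/\sqrt{m\delta}$. This is the $O(\delta^{-1}\eps^{-2})$ bound mentioned in the Introduction.

\subsection{Applications}

\paragraph{Unknown $\delta$.}
We use a schedule whose exponents cover all scales below $\sqrt m$.

\begin{proof}[Proof of Theorem~\ref{thm:manypos}]
Let $A_m$ be the cautious reserve with
\[
n_i=\big\lceil\sqrt m\,e^{-\sqrt i}\,\big\rceil,\qquad w_i=\frac{e^{-\sqrt i}}{(i+1)^2}\qquad(i\ge0).
\]
Then $\sum_iw_i/n_i\le2/\sqrt m$. Fix $\delta$ and put $h=m\delta$. We may assume that $h\ge\Lambda$, since otherwise the claimed bound exceeds $1$.

Let $x=\frac12(\Lambda-1-\ln\Lambda)\in[0,\Lambda/2]$, so that $\sqrt m\,e^{-x}=\sqrt{h\Lambda}$. For $i=\lfloor x^2\rfloor$ we have $0\le x-\sqrt i\le\min\{1,1/x\}=O(1/\Lambda)$. Rounding changes $n_i$ by at most $1\le\sqrt{h\Lambda}/\Lambda$. Therefore
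\[
\sqrt{h\Lambda}\le n_i\le\big(1+O(1/\Lambda)\big)\sqrt{h\Lambda},\qquad
\ln(1/w_i)\le\frac\Lambda2+O\big(\ln(2\Lambda)\big).
\]
Apply Lemma~\ref{lem:cautious} with this pair. Each of the first two error terms is at most $(\frac12+O(\Lambda^{-1/2}))\sqrt{\Lambda/h}$. The third is $O(\Lambda/h)$. The last two add up to at most $5/\sqrt h=5\Lambda^{-1/2}\sqrt{\Lambda/h}$.
\end{proof}

\paragraph{Fewer than $1/\delta$ Samples.}
Lemma~\ref{lem:cautious} also lets us match Theorem~\ref{thm:randneg} to first order in $m\delta$. The strategy usually applies the optimal markdown to the largest sample. With a small probability it uses a fallback that competes with prices that sell often. The proof is in Appendix~\ref{app:many}.

\begin{theorem}\label{thm:sparse}
For every $m\ge1$ and $\delta\in(0,1]$, there is a randomized $m$-sample strategy $A$, depending on $\delta$, with $\Gamma_A(\delta)\ge\rho\,m\delta\,(1-801\,m\delta)$.
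\end{theorem}

\section{Asymptotic Lower Bounds}

Fix a sequence $(A_m)_{m\ge1}$, where $A_m$ is an $m$-sample strategy. Its sample complexity $m(\eps,\delta)$ is the least $m_0$ such that $\eps_{A_m}(\delta)\le\eps$ for all $m\ge m_0$, or $\infty$ if there is none. The coefficient of $\eps^{-2}$ in this sample complexity is
\[
C(\delta)=\limsup_{\eps\to0}\,\eps^2\,m(\eps,\delta)=\limsup_{m\to\infty}\,m\,\eps_{A_m}(\delta)^2 .
\]
The sequence in Theorem~\ref{thm:manypos} has $C(\delta)\le(1+o(1))\,\delta^{-1}\ln\delta^{-1}$ as $\delta\to0$. We show that this is optimal.

\begin{theorem}\label{thm:manyneg}
Every sequence of randomized strategies that depends on neither $\delta$ nor $\eps$ satisfies
\[
\liminf_{\delta\to0}\ \frac{\delta\,C(\delta)}{\ln(1/\delta)}\ge1 .
\]
This remains true if the loss at each $\delta$ is measured only on $\D_\delta$.
\end{theorem}

\begin{proof}
If $C$ is infinite everywhere, there is nothing to prove. Otherwise, fix $\delta_0$ and $B>0$ with $C(\delta_0)\le B^2$. Let $\Phi$ be the standard normal distribution function. For small $\delta$, define $z$ and $x$ by
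\[
1-\Phi(z)=2B\sqrt{\frac\delta{1-\delta}},\qquad x=z-1-\sqrt z .
\]
Then $z^2=(1+o(1))\ln(1/\delta)$ as $\delta\to0$. Fix a $\delta$ small enough that $x>0$, and let $m$ be large.

Put $s_m=\sqrt{(1-\delta)/(m\delta)}$ and $H=(1+xs_m)/\delta$. We use two distributions on $\{1,H\}$:
\begin{itemize}
\item $D_0$ gives $H$ probability $\delta'=(1-s_m)/H$. The price $1$ is optimal, so $D_0\in\D_{\delta_0}$. Every higher price earns at most $1-s_m$.
\item $D_1$ gives $H$ probability $\delta$. The price $H$ is optimal and earns $1+xs_m$, so $D_1\in\D_\delta$.
\end{itemize}
Let $\pi_i$ be the probability that $A_m$ posts a price above $1$ when the samples come from $D_i$. Then
\begin{equation}\label{eq:twoerrors}
\eps_{A_m}(\delta_0)\ge\pi_0\,s_m,\qquad
\eps_{A_m}(\delta)\ge(1-\pi_1)\,\frac{xs_m}{1+xs_m}.
\end{equation}
The first inequality gives $\limsup_m\pi_0\le B\sqrt{\delta/(1-\delta)}<1-\Phi(z)$.

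Let $N$ be the number of samples equal to $H$, and consider the event
\[
\mathcal E=\big\{N\ge m\delta'+z\sqrt{m\delta(1-\delta)}\big\}.
\]
As $m\to\infty$, we have $\delta'\to\delta$ and $m(\delta-\delta')/\sqrt{m\delta(1-\delta)}\to x+1$. By the central limit theorem, the probability of $\mathcal E$ tends to $1-\Phi(z)$ under $D_0$ and to $1-\Phi(z-x-1)=1-\Phi(\sqrt z)$ under $D_1$.

For large $m$ we therefore have $\pi_0\le\Pr_{D_0}[\mathcal E]$. The likelihood ratio of $D_1^m$ to $D_0^m$ is increasing in $N$, so the Neyman--Pearson lemma gives $\pi_1\le\Pr_{D_1}[\mathcal E]$. The second inequality in \eqref{eq:twoerrors} now yields
\[
C(\delta)\ge\frac{1-\delta}\delta\,x^2\,\Phi(\sqrt z)^2 .
\]
As $\delta\to0$, the right-hand side is $(1-o(1))\,\delta^{-1}\ln\delta^{-1}$.
\end{proof}

\appendix

\section{Missing Proofs from Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:calc}]
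By \eqref{eq:angle}, the angle $\omega s+3\theta$ increases from $3\theta$ to $\pi/2$ on $[0,T]$. So $j$ is nonnegative and decreasing, and $k$ is positive.

(i) Since $\omega=\cos\theta/(2\sin\theta)$, the addition formulas give
\begin{align*}
\frac d{ds}\Big[e^{s/2}\cos(\omega s+3\theta)\Big]&=-\frac{e^{s/2}\sin(\omega s+2\theta)}{2\sin\theta},\\
\frac d{ds}\Big[e^{-s/2}\sin(\omega s+2\theta)\Big]&=\frac{e^{-s/2}\cos(\omega s+3\theta)}{2\sin\theta}.
\end{align*}
Dividing by $\cos\theta$ and by $\sin2\theta$, respectively, gives $J'=-e^sk$ and $ak'=e^{-s}J$. Then $K'=-e^{-s}J-k+e^{-s}J=-k$.

(ii) We have $J(0)=\cos3\theta/\cos\theta=1-4\sin^2\theta$ and $k(0)=1$. At the other end, $J(T)=0$ and
\[
ak(T)=4\sin^2\theta\cdot e^{-T/2}\,\frac{\cos\theta}{\sin2\theta}=2\sin\theta\,e^{-T/2}=\sigma .
\]
The values of $K$ follow.

(iii) By (i), the right-hand side of the first identity has derivative $-J$, and by (ii) it vanishes at $T$. The right-hand side of the second has derivative $ak'+ak=K$ and vanishes at $0$.

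(iv) The first three integrands are $-K'$, $-J'$, and $ak'$, so these identities follow from (ii). For the last, write $j(s)=\sin(\omega(T-s))/\cos\theta$. By \eqref{eq:angle} and the triple-angle formula,
\[
\int_0^Tj^2=\frac{2\omega T-\sin(2\omega T)}{4\omega\cos^2\theta}
=\frac{3\sin2\theta-\sin6\theta}{4\omega\cos^2\theta}
=\frac{\sin^32\theta}{\omega\cos^2\theta}
=16\sin^4\theta=a^2 .\qedhere
\]
\end{proof}

\section{Missing Proofs from Section~\ref{sec:neg}}\label{app:neg}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Let $Y\ge0$ be any random variable. Consider the valuation that equals $e^Y$ with probability $\delta$ and $0$ otherwise. It has $R^*_\delta\ge\delta$, and the strategy's revenue on it is $\delta^2$ times its revenue on $e^Y$. So the strategy earns at least $\rho$ on $e^Y$.

Take $Y=X$. By Lemma~\ref{lem:equalize}, $t\in[0,T]$ almost surely, and the revenue on $e^X$ is exactly $\rho$. Let $\widetilde M$ and $\widetilde\kappa$ be the functions \eqref{eq:kernel} of this strategy, and let $M$ and $\kappa$ be those of the density $\mu$. Both kernels are bounded and even.

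Define the finite measure $\nu(dx)=e^{x/2}\,\Pr[X\in dx]$, and let $F(x)=e^{x/2}(\widetilde\kappa*\nu)(x)$. Mix a point mass of weight $\eta$ at $x\ge0$ into the distribution of $X$. By \eqref{eq:quad}, the revenue becomes $\rho+2\eta(F(x)-\rho)+O(\eta^2)$. Hence $F(x)\ge\rho$ for all $x\ge0$. On the other hand, $\E[F(X)]=\rho$, and $X$ has an almost everywhere positive density on $(0,\infty)$. It follows that $F(x)=\rho$ for almost every $x>0$.

The same reasoning applies to $\kappa$. So $d=\widetilde\kappa-\kappa$ satisfies $d*\nu=0$ almost everywhere on $(0,\infty)$. Let $\check\nu$ be the reflection of $\nu$ about $0$. Because $\nu$ is supported on $[0,\infty)$, the function
\[
(d*\nu*\check\nu)(x)=\int(d*\nu)(x+y)\,\nu(dy)
\]
vanishes for almost every $x>0$. It is even, so it vanishes almost everywhere.

By construction, $\nu=\sigma\sum_{n\ge0}\zeta^{*n}$, where $\zeta(du)=e^{u/2}k(u)\,du$ has mass less than $1$ and $\zeta^{*0}$ is the unit mass at $0$. So $\nu$ has the convolution inverse $(\zeta^{*0}-\zeta)/\sigma$, and $\check\nu$ has the reflected inverse. Therefore $d=0$ almost everywhere.

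Comparing the kernels at $s>T$ gives $\widetilde M(0)=M(0)$. Comparing them at all $s>0$ then gives $\widetilde M=M$ almost everywhere, and hence everywhere, since $\widetilde M$ is monotone and $M$ is continuous. This function determines the distribution of $t$.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:many}}\label{app:many}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
We may assume that $801\,m\delta<1$. Fix a distribution and a price $p$ with $q=q(p)\ge\delta$.

For $n\le m$, let $B_n$ be the strategy that applies the markdown of Theorem~\ref{thm:randpos} to the largest of the first $n$ samples. With probability $nq(1-q)^{n-1}\cdot q$, exactly one of these samples is at least $p$ and so is the buyer's valuation. Conditioned on this event, that sample and the valuation are i.i.d.\ and at least $p$. By Theorem~\ref{thm:randpos}, applied to the conditional distribution, $B_n$ earns at least
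\begin{equation}\label{eq:largest}
\rho\,nq(1-q)^{n-1}\cdot pq .
\end{equation}

The fallback strategy chooses uniformly between two options.
\begin{itemize}
\item The first is the cautious reserve with the single pair $(10,1)$. If $mq\ge100$, the error terms of Lemma~\ref{lem:cautious} with $h=100$ add up to $0.46$, so it earns at least $pq/2$.
\item The second is $B_n$ with $n=\lceil m/200\rceil$. If $1\le mq\le100$, then $nq\ge\frac1{200}$ and $(1-q)^{n-1}\ge1-(n-1)q\ge\frac12$, so it earns at least $\rho\,pq/400$.
\end{itemize}
Thus the fallback earns at least $\rho\,pq/800$ whenever $q\ge1/m$.

Let $A$ run the fallback with probability $800\,m\delta$, and $B_m$ otherwise. If $q\ge1/m$, the fallback alone contributes at least $\rho\,m\delta\cdot pq$. If $\delta\le q<1/m$, we use \eqref{eq:largest} and the fact that $q(1-q)^{m-1}$ is increasing on $[0,1/m]$. In this case $A$ earns at least
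\[
(1-800\,m\delta)\,\rho\,m\delta\,(1-\delta)^{m-1}\cdot pq\ \ge\ \rho\,m\delta\,(1-801\,m\delta)\cdot pq .
\]
Taking the supremum over $p$ proves the theorem.
\end{proof}

\end{document}
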